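# Short-term Excitation under a Time-Reversible Background: Identification and Root-T Estimation with Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusters in event sequences can come from excitation or from an unobserved background. Separating the two usually requires a slow background or a parametric model for it. We show that a symmetry can replace both requirements. We consider stationary linear multivariate Hawkes processes with nonnegative, piecewise continuous, finite-memory impact functions. The background is exogenous, bounded away from zero, has all exponential moments, and fluctuates in every stream. We construct moment equations that have a solution if and only if the background is time-reversible. The solution is then unique and equals the true matrix of impact functions, self-impact included. For a reversible background with summable cumulants and impact functions in a finite-dimensional linear family, one recording of length $T$ gives a $\sqrt T$-consistent, asymptotically normal estimator, whatever the background timescale. If either reversibility or fluctuation is dropped, there are examples in which no estimator has a locally uniform rate faster than $T^{-1/4}$.

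## 1 Introduction

Spike trains, trades and social media posts are recorded as sequences of event times, and in all of them events come in clusters. The multivariate Hawkes process (MHP) of Hawkes (1971) attributes clusters to excitation and describes it by impact functions. An unobserved input that raises several rates together also produces clusters. When this input changes from trial to trial, averaging does not remove it.

The standard remedy in neuroscience is to assume that the background varies more slowly than the interaction. Chen et al. (2023) took another route. They quantified the bias of the constant-baseline MHP and reduced it by adding a Gaussian smoothing of the source train as a regressor. In their simulations, estimates of cross-impact stayed accurate even when the background was faster than the impact function. Estimates of self-impact stayed poor. Their analysis is approximate, and leaves open when a whole network can be estimated at the parametric rate without timescale separation.

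In both of those simulations the background is a Poisson sum of even pulses, so its law is unchanged when time runs backward. In this paper we show that this property suffices for excitatory networks, subject to the regularity conditions of Section 3. Excitation creates pairs of events at a rate governed by the background at the *earlier* event. In the reversed recording the rate is governed by the background at the *later* event. A fluctuating background makes the difference visible.

Our contributions are as follows. The first two assume a stationary, light-tailed background that is bounded away from zero and fluctuates in every stream.

- We construct *mirror equations* that involve only the events and a candidate matrix of impact functions. Under a reversible background their only solution is the truth, and it is a simple root. Under an irreversible background they have no solution (Theorems 1 and 2).
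- For reversible backgrounds with summable cumulants, we estimate finitely many cross-impact and self-impact coefficients at rate $T^{-1/2}$ from one recording (Theorem 3). The estimator uses no knowledge of the background's timescale, smoothness or number of factors.
- We prove a $T^{-1/4}$ lower bound, which shows that neither reversibility nor fluctuation can simply be dropped (Theorem 4).

## 2 Related Work

**Hawkes processes with a latent background.** Jung and Lee (2026) show that second-order statistics cannot in general separate excitation from a common signal. They obtain generic local identification of integrated parameters from third-order cumulants, for one factor and two or three streams. They also prove asymptotic normality within a parametric Markov-factor family. Our identification is global, holds in every dimension, recovers the shapes of the impact functions, and leaves the background nonparametric.

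Petrillo (2026) shows that a constant-baseline Hawkes process with a nonzero continuous kernel is a Cox process exactly when the kernel is exponential. His proof conditions on silence and lets groups of events coalesce. Appendix A.2 uses a generating-function form of that device.

**Conditional inference.** Jitter methods (Amarasingham et al., 2012) and their causal extension (Saccomano et al., 2024) give exact inference under timescale separation. They allow nonstationary backgrounds, which we do not.

**Time asymmetry.** Nolte et al. (2004) use the imaginary part of coherency to discard zero-lag common input. Ramsey and Rothman (1996) test reversibility with third moments. Cordi et al. (2018) found numerically that Hawkes processes are only weakly asymmetric in time. Kresin et al. (2026) prove that the imaginary bispectrum is nonzero for several classes of branching kernels with Poisson immigration. We use asymmetry to recover the impact functions when the immigration rate is itself an unknown random process.

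## 3 Analysis and Methods

### 3.1 Basic Concepts

Consider $d$ event streams on $\mathbb R$ with intensities
$$\lambda_j(t)=\mu_j(t)+\sum_{i=1}^d\int_{s<t}h_{ij}(t-s)\,dN_i(s), \tag{1}$$
where $h_{ij}$ is the impact of $i$ on $j$. The background $\mu$ is exogenous. Given its whole path, immigrants arrive as Poisson processes of rates $\mu_j$, and each event of type $i$ has type-$j$ children at rate $h_{ij}$.

Fix $\sigma<\infty$. Let $\mathcal K$ consist of the matrices of nonnegative functions on $(0,\sigma]$ that are piecewise continuous, with finitely many pieces and finite one-sided limits, and whose integral has spectral radius below one. Functions equal almost everywhere are identified. We assume $h\in\mathcal K$ and write $W=\int h$.

For a vector function $v$, put $\check v(t)=v(-t)$ and
$$\langle\mu,v\rangle=\sum_j\int\mu_jv_j,\qquad N(v)=\sum_j\int v_j\,dN_j,\qquad (Hv)_i(s)=\sum_j\int h_{ij}(t-s)v_j(t)\,dt .$$
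The operator $G$ is defined in the same way from a candidate $g$. Products and exponentials of vectors are componentwise. The branching property gives (Hawkes and Oakes, 1974), for $0\le z\le1$,
$$\mathbb E\Big[\prod_{(i,t)\in N}z_i(t)\,\Big|\,\mu\Big]=e^{\langle\mu,u\rangle},\qquad 1+u=z\,e^{Hu},\quad -1\le u\le 0. \tag{2}$$

### 3.2 Reversible event dynamic

**Assumption 1.** The process $\mu$ is stationary, measurable and continuous in probability. For every $j$:

1. $\mu_j\ge\alpha$ for some constant $\alpha>0$;
2. $\mathbb Ee^{r\mu_j(0)}<\infty$ for all $r$;
3. $\mathbb P(\mu_j(t)\ne\mu_j(0))>0$ for some $t$.

We call $\mu$ *reversible* if $\mu$ and $\check\mu$ have the same law. Every instantaneous function of a reversible latent process is reversible. The latent process may combine independent stationary Gaussian factors, two-state Markov switches and shot noise with even pulses, on any timescales.

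The linear Cox backgrounds of Chen et al. are reversible and satisfy Assumption 1 and Assumption 2 below. This includes their fast and varying-width versions. A common input that reaches the streams with different delays is generally not reversible.

### 3.3 Representative Model

Suppose first that $d=2$ and only $h_{12}$ is nonzero. When spectral densities exist,
$$S_{21}=\hat h_{12}S_{11}+S^{\mu}_{21}.$$
Reversibility makes the last term real, so $\operatorname{Im}\hat h_{12}=\operatorname{Im}S_{21}/S_{11}$. This determines the one-sided function $h_{12}$ at every background timescale. The argument says nothing about self-impact, because an auto-spectrum is always real. We therefore pass to higher orders.

For a candidate $g$, define
$$C_k(v;g)=\frac{d^k}{d\epsilon^k}\Big|_{\epsilon=0}\ \prod_{(i,t)\in N}\big(1+\epsilon v_i(t)\big)e^{-\epsilon(Gv)_i(t)} .$$
These are the coefficients of the stochastic exponential of the residual process (cf. Segall and Kailath, 1976). With $R=N(v-Gv)$,
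$$C_1=R,\qquad C_2=R^2-N(v^2),\qquad C_3=R^3-3R\,N(v^2)+2N(v^3).$$

**Proposition 1.** *For every stationary background of finite mean and every bounded, compactly supported $v$,*
$$\mathbb E[C_k(v;h)\mid\mu]=\langle\mu,v\rangle^k.$$

The *mirror equations* are
$$m_{k,v}(g):=\mathbb E\,C_k(v;g)-\mathbb E\,C_k(\check v;g)=0, \tag{3}$$
for all $k\ge1$ and all compactly supported step functions $v$ with rational values and breakpoints. Each is a polynomial equation in $g$ whose coefficients are moments of the observed events.

**Theorem 1.** *Under Assumption 1, a candidate $g\in\mathcal K$ solves (3) if and only if $g=h$ and $\mu$ is reversible.*

Reversibility is not a hypothesis of this theorem. A wrong impact function can never compensate for an irreversible background, so within this model the symmetry can be checked from the law of the events.

**Theorem 2.** *Let Assumption 1 hold and let $\mu$ be reversible. Let $\delta$ be a matrix of piecewise continuous functions on $(0,\sigma]$, of either sign. If $\frac{d}{d\tau}m_{k,v}(h+\tau\delta)|_{\tau=0}=0$ for all $k$ and $v$, then $\delta=0$.*

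**Corollary 1.** *Let Assumption 1 hold and let $\mu$ be reversible.*

*(a) If $g\in\mathcal K$ and any stationary reversible background of finite mean generate the law of $N$, then $g=h$.*

*(b) The restriction of $N$ to $[-2\sigma,2\sigma]$ has the same law as its reflection if and only if $h=0$.*

All proofs are in Appendix A.

### 3.4 Proposed Method

Let $h_\theta=\sum_{r=1}^q\theta_rB_r$, where the $B_r$ are linearly independent piecewise continuous matrix functions, such as square windows or splines. Let $\Theta$ be compact, with $h_\theta\in\mathcal K$ for all $\theta\in\Theta$. The true value $\theta_0\in\Theta$ may lie on the boundary, so edges may be absent.

**Assumption 2.** For all $k\ge2$ and all indices,
$$\int\big|\operatorname{cum}\big(\mu_{j_1}(0),\mu_{j_2}(t_2),\dots,\mu_{j_k}(t_k)\big)\big|\,dt_2\cdots dt_k<\infty .$$

Enumerate the pairs $(k,v)$, and let $m^K(\theta)$ collect the first $K$ quantities $m_{k,v}(h_\theta)$. Its sample version $\hat m^K$ has entries
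$$\frac1T\int\big[C_k(v(\cdot-s);h_\theta)-C_k(\check v(\cdot-s);h_\theta)\big]\,ds,$$
integrated over the shifts $s$ that use only data in $[0,T]$. The estimator has three steps.

1. Let $\tilde\theta_K$ minimize $|\hat m^K|$ over $\Theta$, and put $\hat J_K=\nabla\hat m^K(\tilde\theta_K)$.
2. Choose the least $K\le T$ that passes two checks. First, $\{\theta\in\Theta:|\hat m^K(\theta)|\le T^{-1/3}\}$ is nonempty and has diameter at most $T^{-1/4}$. Second, $\min_{|e|=1}|\hat J_Ke|\ge T^{-1/5}$.
3. Return $\hat\theta=\tilde\theta_K-(\hat J_K^\top\hat J_K)^{-1}\hat J_K^\top\hat m^K(\tilde\theta_K)$. If no $K$ passes, return zero.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let $\mu$ be reversible.*

*(a) There is a finite $K_0$ that is selected with probability tending to one, and*
$$\sqrt T(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\ (J^\top J)^{-1}J^\top\Sigma J(J^\top J)^{-1}\big),$$
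*where $J=\nabla m^{K_0}(\theta_0)$ and $\Sigma=\lim T\operatorname{Cov}\hat m^{K_0}(\theta_0)$.*

*(b) For fixed $K\ge K_0$, the rate is locally uniform in the following sense. Let $\theta_T\to\theta_0$ in $\Theta$. Let $\mu^T$ be stationary reversible backgrounds converging to $\mu$ in finite-dimensional distributions, with each quantity in Assumptions 1(2) and 2 bounded in $T$. Under $(\theta_T,\mu^T)$ we have $\tilde\theta_K-\theta_T=O_P(T^{-1/2})$.*

### 3.5 Other use cases of the method

**Hypothesis testing.** Suppose independent trials have reversible backgrounds. Under $h=0$ each trial is a reversible Cox process. Reflecting trials at random therefore gives a randomization test of exact level, with no jitter window to choose. By Corollary 1(b), if trials have length at least $4\sigma$, then under Assumption 1 every $h\ne0$ gives some bounded antisymmetric statistic a nonzero mean.

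**Model checking.** If $\mu$ satisfies Assumption 1 but is irreversible, Theorem 1 and compactness show that some finite subsystem of (3) has no root in $\Theta$.

## 4 Limits of Estimation

**Theorem 4.** *Let $d=1$. Let $\mu^0$ be stationary, bounded, and bounded away from zero, with $\log\mu^0$ Lipschitz with constant $2\gamma$. Put*
$$\varphi(t)=\tfrac2\pi e^{-\gamma t}\arcsin(1-t/\sigma),\qquad 0<t\le\sigma .$$
*For small $\epsilon>0$ there are stationary backgrounds $\mu^A,\mu^B$, uniformly within $C\sqrt\epsilon$ of $\mu^0$, with the following property. The laws on $[0,T]$ of the models $(h=\epsilon\varphi,\ \mu^A)$ and $(h=0,\ \mu^B)$ are within*
$$C(\epsilon+\epsilon^2\sqrt T)$$
*in total variation. Both backgrounds have finite dependence range if $\mu^0$ does. Both are reversible if $\mu^0$ is constant.*

Take $\epsilon$ to be a small multiple of $T^{-1/4}$. Every estimator of the amplitude then errs by at least $\epsilon/2$, with probability at least $1/4$, in one of the two models.

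For a fluctuating, reversible $\mu^0$ of finite range, this shows that the rate in Theorem 3(b) is unattainable once irreversible perturbations are allowed. For constant $\mu^0$, it shows that the rate is unattainable even among reversible backgrounds. Thus the fluctuation that biases the standard MHP is also what makes the parametric rate possible here.

## 5 Conclusion

Under Assumption 1, time reversibility of the background identifies all cross-impact and self-impact functions of an excitatory finite-memory MHP. With summable cumulants it also gives parametric rates, without any separation of timescales. Our results do not cover inhibition with a clipped intensity, nonstationary backgrounds, or estimation under delayed common input. We give no bound on $K_0$, make no efficiency claim, and report no experiments.

## Appendix A: Proofs

### A.1 Generating functional and proof of Proposition 1

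Fix $g\in\mathcal K$. Choose $c>0$ so that $\int h(t)e^{ct}dt$ and $\int g(t)e^{ct}dt$ have spectral radius below one. Let $\mathcal B$ be the Banach space of complex vector functions with $\operatorname{ess\,sup}e^{c|t|}|v(t)|<\infty$.

For real $0\le z\le1$ with $z-1\in\mathcal B$, the solution $u[z]$ of (2) satisfies
$$|u[z]-u[z']|\le(I-H)^{-1}|z-z'|,$$
so it lies in $\mathcal B$. The linearization $I-(1+u)H$ is invertible on $\mathcal B$ by a Neumann series. By the implicit function theorem, $u[\cdot]$ extends analytically to a neighborhood of this convex set of $z$.

Formula (2) also holds for complex $z$ near $1$. To see this, take $\bar u=\pi e^{-c|t|}$, with a small vector $\pi>0$ such that $H\bar u\le\rho\bar u$ for some $\rho<1$. Then
$$\bar z:=(1+\bar u)e^{-H\bar u}\ge1+c'e^{-c|t|}$$
for some $c'>0$. Iterating over generations bounds the conditional mean of $\prod\bar z$ by $e^{\langle\mu,\bar u\rangle}$. The left side of (2) is therefore analytic near $1$, and the identity extends.

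For $z=(1+\epsilon v)e^{-\epsilon Hv}$ we have $u[z]=\epsilon v$. Differentiating in $\epsilon$ proves Proposition 1. ∎

Under Assumption 1, Jensen's inequality shows that $u\mapsto\mathbb Ee^{\langle\mu,u\rangle}$ is entire on $L^1$. Hence
$$\Lambda_g(v):=\mathbb E\exp\big\langle\mu,\,u[(1+v)e^{-Gv}]\big\rangle$$
is analytic near every $v\in\mathcal B$ for which $0\le(1+v)e^{-Gv}\le1$. Its Taylor coefficients at zero are $\mathbb EC_k(v;g)/k!$. By dominated convergence, (3) extends from rational step functions to all of $\mathcal B$. So does the hypothesis of Theorem 2.

### A.2 Preliminary work for Theorems 1 and 2

Define
$$w_i=\exp\Big(-\sum_j\int h_{ij}\Big),\qquad \tilde h_{ij}=w_jh_{ij},\qquad\tilde\mu_j=w_j\mu_j,\qquad a_i=\tilde h_{ii}(0+).$$
Define $w'_i$, $\tilde g_{ij}=w'_jg_{ij}$ and $b_i=\tilde g_{ii}(0+)$ from $g$ in the same way. Put
$$\ell_a(x)=-a^{-1}\log(1-ax),\qquad \ell_0(x)=x.$$

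Call $p\in(0,\sigma)$ *regular* if all kernels under discussion are continuous at $p$ and, for all $i,j$, the variables $\mu_i(0)$ and $\mu_j(p)$ are not almost surely proportional.

All but finitely many $p$ are regular. Indeed, the means fix the constant of proportionality, so two exceptional lags for the same pair differ by a period of $\mu_j$. The periods form a closed proper subgroup of $\mathbb R$ by Assumption 1, so they are discrete.

Fix a regular $p$ and indices $i,j$, possibly equal. Set
$$X=\tilde\mu_i(-p/2),\quad Y=\tilde\mu_j(p/2),\quad X^*=\tilde\mu_i(p/2),\quad Y^*=\tilde\mu_j(-p/2),$$
$$F_{ij}(y)=\exp\big\{\tilde h_{ij}(p)\,\ell_{a_j}(y)-\tilde g_{ij}(p)\,\ell_{b_j}(y)\big\}.$$

**Lemma A.1.** *There is a weight $\varpi=e^{\langle\mu,u^0\rangle}\in(0,1]$, with $u^0\in\mathcal B$, that has the following property. Let*
$$M(x,y)=\mathbb E\big[\varpi\, e^{\ell_{a_i}(x)X+\ell_{a_j}(y)Y}\big],$$
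*and define $M^*$ with $X^*,Y^*$ in place of $X,Y$. If $g$ solves (3), then near the origin*
$$M\big(xF_{ij}(y),\,y\big)=M^*\big(x,\,yF_{ji}(x)\big). \tag{4}$$
*If $g=h+\tau\delta$ solves each equation in (3) up to $O(\tau^2)$, then (4) holds up to $O(\tau^2)$. In that case $u^0$ is analytic in $\tau$, and at $\tau=0$ it is even and nonpositive.*

*Proof.* **Step 1: impose silence.** Choose $\pi>0$ with $\big(\int g(t)e^{ct}dt\big)\pi\le\pi$, and let $\nu^r=\min(1,r\pi e^{-c|t|})$. Wherever $\nu^r<1$ we have $G\nu^r\le\nu^r$. Therefore
$$0\le(1-\nu^r)e^{G\nu^r}\le1\qquad\text{for all }r\ge0.$$
Each $\nu^r$ is even, so $\Lambda_g(v)-\Lambda_g(\check v)$ is analytic near the whole path $v=-\nu^r$. It vanishes near zero, hence near the whole path.

Fix $\nu=\nu^r$ with $r$ so large that $\nu=1$ on $[-2\sigma,2\sigma]$. Let $u^0=u[(1-\nu)e^{G\nu}]$.

**Step 2: perturb inside the silence.** Take $v=-\nu+w'V'$, with $V'$ small and supported in $(-\sigma,\sigma)$. The corresponding $z$ vanishes on $[-2\sigma,-\sigma]$. Since the memory is $\sigma$, the solution of (2) is unchanged outside $(-\sigma,\sigma)$. Writing it as $u^0+wV$ gives
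$$Ve^{-\tilde HV}=V'e^{-\tilde GV'},\qquad\Lambda_g(v)=\mathbb E\big[\varpi\, e^{\langle\tilde\mu,V\rangle}\big]. \tag{5}$$

The kernels are bounded. So whenever $\|V'\|_1$ is small, the map $V\mapsto V'e^{\tilde HV-\tilde GV'}$ is a contraction on a small ball of $L^1$. Its fixed point is analytic in $V'$ and satisfies $|V|\le2|V'|$. The reflection symmetry of the expectation in (5) therefore extends to all bounded $V'$ of small $L^1$ norm.

**Step 3: concentrate at two times.** Let $V'$ consist of two narrow flat bumps. One has mass $\ell_{b_i}(x)$ and lies in stream $i$ at $-p/2$. The other has mass $\ell_{b_j}(y)$ and lies in stream $j$ at $p/2$. Let $u_1,u_2$ be the masses of $V$ on these bumps.

On a single bump of mass $u$,
$$\int V(t)\,e^{-a\int_t^\infty V}dt=\ell_a^{-1}(u).$$
Integrating the first equation in (5) over each bump, and letting the widths shrink, gives
$$\ell_{a_j}^{-1}(u_2)=y+o(1),\qquad \ell_{a_i}^{-1}(u_1)\,e^{-\tilde h_{ij}(p)u_2}=x\,e^{-\tilde g_{ij}(p)\ell_{b_j}(y)}+o(1).$$
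By continuity in probability and the exponential moments, the expectation in (5) tends to the left side of (4). The reflected bumps give the right side.

For $g=h+\tau\delta$, choose $\nu$ for $h$. All functions above are jointly analytic in $\tau$ near zero. Vanishing to second order in $\tau$ survives analytic continuation. It also survives the limit in Step 3, by Vitali's theorem. ∎

For $g\in\mathcal K$, the functions $M$ and $M^*$ are real analytic on $\{a_ix<1,\ a_jy<1\}$ and have positive partial derivatives. Because $\mu\ge\alpha$, they tend to infinity at the finite edges of this domain. They tend to zero as one argument tends to $-\infty$ with the other fixed.

Let $\mathcal R=\{(a_i\vee b_i)x<1,\ (a_j\vee b_j)y<1\}$, and put
$$\Omega=\{(x,y)\in\mathcal R:a_ixF_{ij}(y)<1\},\qquad\Omega^*=\{(x,y)\in\mathcal R:a_jyF_{ji}(x)<1\}.$$

**Lemma A.2.** *If $g\in\mathcal K$ and (4) holds near the origin, then $\Omega=\Omega^*$ and (4) holds on this set.*

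*Proof.* The set $\Omega$ is connected, since each horizontal section is an interval containing $(-\infty,0]$. Likewise $\Omega^*$ is connected. By analyticity, (4) holds on the component $\Omega_0$ of $\Omega\cap\Omega^*$ that contains the origin.

At a boundary point of $\Omega_0$ lying in $\Omega$, the left side of (4) would stay finite while the right side diverged. Hence $\Omega_0=\Omega$. In the same way $\Omega_0=\Omega^*$. ∎

### A.3 Proof of Theorem 1

By Proposition 1, $h$ solves (3) exactly when $\langle\mu,v\rangle$ and $\langle\check\mu,v\rangle$ have equal moments for all $v$. The exponential moments make this equivalent to reversibility. It remains to show that every solution $g\in\mathcal K$ equals $h$.

**Step 1: $a_i=b_i$ for every $i$.** Take $j=i$, drop the indices, and suppose $a\ne b$. Write $\eta=\tilde h_{ii}(p)$ and $\eta'=\tilde g_{ii}(p)$. These tend to $a$ and $b$ as $p\downarrow0$. We first show that $(\eta,\eta')=(a,b)$ for all small regular $p$.

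*Case $b>a$.* Here $\eta'>0$, so
$$F(y)=e^{\eta\ell_a(y)}(1-by)^{\eta'/b}\to0\qquad\text{as }y\uparrow1/b.$$
Taking this limit in (4) gives, for every $x<1/b$,
$$aF(x)<b,\qquad M^*\big(x,F(x)/b\big)=M(0,1/b). \tag{6}$$
The level curve of $M^*$ through $(1/b,0)$ has a finite nonzero slope there. This forces $\eta'=b$.

Now let $x\to-\infty$. If $\eta>a$, then $F(x)\to0$ and $M^*(x,F(x)/b)\to0$. If $\eta<a$, then $F(x)\to\infty$. Both contradict (6), so $\eta=a$.

*Case $b<a$.* Rescale $x,y$ so that $a=1$. Put
$$\Gamma(y)=1/F(y)=(1-y)^\eta e^{\eta'\ell_b(y)}.$$
For small $p$ we have $\eta>\eta'$, so $\Gamma$ decreases from $1$ to $0$ on $[0,1]$. The equality $\Omega=\Omega^*$ says that $\Gamma$ is its own inverse. Since $\Gamma'(0)=\eta'-\eta\neq0$, we get $\Gamma'(0)\Gamma'(1)=1$. This forces $\eta=1$ and
$$\log(1-\eta')+\eta'\ell_b(1)=0.$$
The left side is strictly concave in $\eta'$ and vanishes at $0$ and at $b$, with a double zero if $b=0$. For small $p$ it follows that $\eta'=b$.

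In both cases $F(y)=(1-by)/(1-ay)$. The curve $x=-y/(1-by)$, for $0\le y<1/(a\vee b)$, lies in $\Omega$. On it,
$$\ell_a(xF(y))=-\ell_a(y),\qquad\ell_a(yF(x))=-\ell_a(x).$$
Also $X^*=Y$ and $Y^*=X$. With $Z=Y-X$, equation (4) becomes
$$\mathbb E\big[\varpi e^{\ell_a(y)Z}\big]=\mathbb E\big[\varpi e^{\ell_a(x)Z}\big].$$

Let $y\uparrow1/(a\vee b)$. If $a>b$, then $\ell_a(y)\to\infty$ while $\ell_a(x)$ stays bounded, so $Z\le0$. If $a<b$, then $\ell_a(x)\to-\infty$ while $\ell_a(y)$ stays bounded, so $Z\ge0$. Stationarity gives $\mathbb EZ=0$. Hence $Z=0$, which contradicts the regularity of $p$.

**Step 2: $\tilde g=\tilde h$.** Fix any $i,j$ and a regular $p$. Put
$$\Delta=\tilde h_{ij}(p)-\tilde g_{ij}(p),\qquad\Delta^*=\tilde h_{ji}(p)-\tilde g_{ji}(p).$$
By Step 1, $F_{ij}=\exp(\Delta\,\ell_{a_j})$ and $F_{ji}=\exp(\Delta^*\ell_{a_i})$.

*Case $a_i,a_j>0$.* Within $\mathcal R$,
$$\Omega=\{a_ix<(1-a_jy)^{\Delta/a_j}\},\qquad\Omega^*=\{a_jy<(1-a_ix)^{\Delta^*/a_i}\}.$$
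The common set contains every point of $\mathcal R$ with $x\le0$ or $y\le0$, so $\Delta,\Delta^*\ge0$. Each of $\Delta,\Delta^*$ vanishes exactly when the common set is all of $\mathcal R$.

Suppose both are positive. Comparing the slopes of the common boundary at its two endpoints gives $\Delta=a_j$ and $\Delta^*=a_i$. On the line $a_jy=-a_ix=r$, equation (4) then reads
$$\mathbb E\big[\varpi(1-r)^{Z}\big]=\mathbb E\big[\varpi(1+r)^{-Z^*}\big],\qquad -1<r<1,$$
where $Z=X/a_i-Y/a_j$ and $Z^*=X^*/a_i-Y^*/a_j$. Letting $r\to1$ gives $Z\ge0$, and letting $r\to-1$ gives $Z^*\le0$. Their means are equal, so $Z=0$, which contradicts regularity. Thus $\Delta=\Delta^*=0$.

*Case $a_j=0$.* The case $a_i=0$ is symmetric. Now $\Omega=\Omega^*=\mathcal R$, and
$$M(xe^{\Delta y},y)=M^*\big(x,\ ye^{\Delta^*\ell_{a_i}(x)}\big). \tag{7}$$
If $a_i>0$, then $\Omega=\mathcal R$ already forces $\Delta=0$.

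Fix $x<0$ and let $y\to-\infty$. By Jensen's inequality, the logarithm of the right side of (7) is at least $-C|y|$. If $a_i=0$ and $\Delta<0$, the logarithm of the left side is at most $-c'e^{|\Delta y|}$, which is impossible. So $\Delta\ge0$, and $xe^{\Delta y}\in[x,0]$.

Take logarithms in (7), divide by $y$, and pass to the limit. With $y_0=\operatorname{ess\,inf}\tilde\mu_j(0)>0$, this gives
$$y_0=y_0\,e^{\Delta^*\ell_{a_i}(x)}.$$
Hence $\Delta^*=0$. If $a_i=0$, exchanging the two sides gives $\Delta=0$ as well.

**Step 3: $g=h$.** Let $n_i=-\log w_i$ and $n_i'=-\log w_i'$. Step 2 says $g_{ij}=h_{ij}e^{n_j'-n_j}$. Therefore
$$n_i'=\sum_jW_{ij}e^{n_j'-n_j}\ge n_i+\sum_jW_{ij}(n_j'-n_j).$$
Since $(I-W)^{-1}\ge0$, we get $n'\ge n$. Exchanging $g$ and $h$ gives $n'=n$, so $g=h$. ∎

**Proof of Corollary 1.** For (a), Proposition 1 applied to the second model shows that $g$ solves (3).

For (b), a Cox process with reversible intensity is reversible. Conversely, suppose the law on the window is symmetric. Take $g=0$ and $\nu=\mathbf 1_{[-2\sigma,2\sigma]}$ in Lemma A.1. The expectation in (5) is then symmetric for small $V'\ge0$ directly by (2), and hence for all small $V'$ by analyticity. So (4) holds, and Steps 1–3 give $h=0$. ∎

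### A.4 Proof of Theorem 2

Let $g=h+\tau\delta$ and $s_j=\sum_k\int\delta_{jk}$. The derivative of $\tilde g_{ij}$ at $\tau=0$ is
$$\beta_{ij}=w_j(\delta_{ij}-s_jh_{ij}).$$
It suffices to show $\beta=0$. In that case $\delta_{ij}=s_jh_{ij}$, so $s=Ws$. Hence $s=0$ and $\delta=0$.

Define
$$\chi_i(u)=\frac{e^{a_iu}-1}{a_i},\qquad\psi_i(u)=\frac{e^{a_iu}-1-a_iu}{a_i^2},$$
read as $u$ and $u^2/2$ when $a_i=0$. Put
$$\xi_{ij}(u)=\beta_{ij}(p)\,u+\tilde h_{ij}(p)\,\beta_{jj}(0+)\,\psi_j(u).$$
With $u_1=\ell_{a_i}(x)$ and $u_2=\ell_{a_j}(y)$, direct differentiation gives
$$x\,\ell_{a_i}'(x)=\chi_i(u_1),\qquad\partial_\tau F_{ij}(y)\big|_{\tau=0}=-\xi_{ij}(u_2).$$

At $\tau=0$ we have $F\equiv1$. Also $M^*=M$, because $u^0$ is even and $\mu$ is reversible. Let $Q$ be the probability measure proportional to $\varpi e^{u_1X+u_2Y}\mathbb P$, and put $m_1=\mathbb E_QX$ and $m_2=\mathbb E_QY$.

Differentiate (4) in $\tau$, use reversibility on the right side, and divide by $M$. The result is
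$$m_1\chi_i(u_1)\xi_{ij}(u_2)-m_2\chi_j(u_2)\xi_{ji}(u_1)=\mathbb E_Q\langle\mu,\omega\rangle, \tag{8}$$
where $\omega\in L^1$ is $\partial_\tau u^0$ minus its reflection. By analyticity, (8) holds for all real $u_1,u_2$.

Let $\bar m=\sup_{k,t}\mathbb E_Q\mu_k(t)$. The right side of (8) is $O(\bar m)$, and $m_1,m_2$ lie between a positive constant and $\bar m$. Write $D$ for the relative entropy of $Q$ with respect to $\mathbb P$. The entropy inequality and Jensen's inequality give, for every $L>0$,
$$\bar m\le\frac{D+C_L}{L},\qquad D\le u_1m_1+u_2m_2+C(1+|u_1|+|u_2|), \tag{9}$$
where $C_L=\max_k\log\mathbb Ee^{L\mu_k(0)}$.

**Self-impact.** Let $j=i$ and drop the indices. We can write $\xi=\kappa\chi+\kappa_0\zeta$ for constants $\kappa,\kappa_0$, where $\zeta(u)=u$ if $a>0$ and $\zeta(u)=u^2$ if $a=0$.

Take $(u_1,u_2)=(-1,-r)$ and let $r\to\infty$. By (9), $D=O(r)$, and hence $\bar m=o(r)$. Dividing (8) by $\chi(-1)\chi(-r)$ gives $\xi(-r)/\chi(-r)=o(r)$. But $|\zeta(-r)/\chi(-r)|$ grows linearly in $r$, so $\kappa_0=0$.

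Next take $(u_1,u_2)=(r,-r)$ and $Z=X-Y$. Since $|\chi(r)\chi(-r)|\ge r^2$, equations (8) and (9) give
$$|\kappa|\,r^2\,|\mathbb E_QZ|\le Cr\,\big(1+|\mathbb E_QZ|\big).$$
As $r\to\infty$, $\mathbb E_QZ$ increases to $\operatorname{ess\,sup}Z$. This limit is positive because $\mathbb EZ=0$ and $p$ is regular. Hence $\kappa=0$.

So $\xi\equiv0$, and its linear term gives $\beta_{ii}(p)=0$. This holds at every regular $p$, so also $\beta_{ii}(0+)=0$.

**Cross-impact.** Let $i\ne j$, $A=\beta_{ij}(p)$ and $B=\beta_{ji}(p)$. Equation (8) now gives
$$\Big|A\,m_1\frac{\chi_i(u_1)}{u_1}-B\,m_2\frac{\chi_j(u_2)}{u_2}\Big|\le\frac{C\bar m}{|u_1u_2|}. \tag{10}$$
The ratio $\chi(u)/u$ is at least $1$ for $u>0$ and lies in $(0,1]$ for $u<0$. Suppose $(A,B)\ne(0,0)$. After exchanging $i,j$ or changing the sign of $\delta$, we may assume $A>0$.

If $B\le0$, take $(u_1,u_2)=(r,-r)$. Then (9) and (10) give $Am_1\le C(1+m_1)/r$. This is impossible for large $r$, because $m_1$ is bounded below.

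If $B>0$, then $Z=AX-BY$ is not almost surely zero. Choose the sign for which $\operatorname{ess\,sup}(\pm Z)>0$, and take $(u_1,u_2)=\pm r(A,-B)$. For large $r$, (9) and (10) give
$$\mathbb E_Q(\pm Z)\le C\big(1+\mathbb E_Q(\pm Z)\big)/r.$$
The left side increases to a positive limit, possibly infinite, so this is impossible too. Thus $\beta=0$. ∎

### A.5 Proof of Theorem 3

**Sample moments.** Let $\mathcal C_{i,t}$ be the cluster started by an immigrant of type $i$ at time $t$. Its size has all moments. Differentiating the logarithm of the expectation of (2) gives, for bounded compactly supported $\phi_l$,
$$\operatorname{cum}\big(N(\phi_1),\dots,N(\phi_k)\big)=\sum_{\Pi}\sum_{(i_B)}\int\operatorname{cum}\big(\mu_{i_B}(t_B)\big)_{B\in\Pi}\prod_{B\in\Pi}\mathbb E\Big[\prod_{l\in B}\mathcal C_{i_B,t_B}(\phi_l)\Big]\,dt_B , \tag{11}$$
where $\Pi$ ranges over the partitions of $\{1,\dots,k\}$. By Assumption 2 and Fubini's theorem, (11) is absolutely integrable over translations of $\phi_2,\dots,\phi_k$.

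The formula for cumulants of products, a sum over indecomposable partitions, transfers this integrability to polynomials in such linear statistics (Brillinger, 1981, Chapter 2). Each coefficient of the polynomial $\hat m^K$ is a time average of one of these polynomials. After centering and multiplying by $\sqrt T$, the covariances converge and the cumulants of order $k\ge3$ are $O(T^{1-k/2})$.

The coefficients are therefore jointly asymptotically normal. Edge effects contribute a bias of $O(1/T)$. In particular, $\hat m^K-m^K$ and its gradient are $O_P(T^{-1/2})$ uniformly on bounded sets.

**Finitely many equations suffice.** By Theorem 2, the null spaces of $\nabla m^K(\theta_0)$ decrease to $\{0\}$. So for some $K$ the Jacobian is injective, and $\theta_0$ is an isolated root. By Theorem 1 and compactness, finitely many further equations exclude the rest of $\Theta$.

Let $K_0$ be the least $K$ for which the root in $\Theta$ is unique and the Jacobian is injective. For $K\ge K_0$,
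$$|m^K(\theta)|\ge c'|\theta-\theta_0|\quad\text{on }\Theta, \tag{12}$$
and hence $\tilde\theta_K-\theta_0=O_P(T^{-1/2})$.

**Part (a).** By (12), $K_0$ passes both checks with probability tending to one. Now let $K<K_0$.

- If there is a second root, both roots belong to the set in the first check with probability tending to one, so that check fails.
- If the Jacobian is not injective and the first check passes, then $|\tilde\theta_K-\theta_0|\le T^{-1/4}$ outside an event of vanishing probability. Thus $\min_{|e|=1}|\hat J_Ke|=O_P(T^{-1/4})$, and the second check fails.

So $K_0$ is selected with probability tending to one. A Taylor expansion then gives
$$\hat\theta-\theta_0=-(J^\top J)^{-1}J^\top\hat m^{K_0}(\theta_0)+O_P(T^{-1}),$$
which proves (a).

**Part (b).** Write $m_T^K$ for the population equations under $(\theta_T,\mu^T)$. In (11), the cumulants of $\mu^T$ converge boundedly and pointwise. The cluster moments converge in $L^1$, because $u[z]$ is analytic in $\theta$. Hence $m_T^K\to m^K$ coefficient by coefficient.

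Also $m_T^K(\theta_T)=0$ by Proposition 1. So (12) holds for $m_T^K$ and $\theta_T$, with a fixed positive constant, for all large $T$. The variance bounds above are uniform in $T$, and (b) follows. ∎

### A.6 Proof of Theorem 4

Given $\mu^0$, let $\varsigma$ be a symmetric $\pm1$ Markov process that flips at rate
$$\tfrac12\gamma+\tfrac14(\log\mu^0)'\ge0.$$
Let $\mathsf B$ be an independent two-sided Brownian motion, and put
$$\zeta_t=\sqrt{\mu^0(t)}\;\varsigma_t\,\operatorname{sign}(\mathsf B_t-\mathsf B_{t-\sigma}).$$
For $s<t$, we have $\mathbb E[\varsigma_s\varsigma_t\mid\mu^0]=e^{-\gamma(t-s)}\sqrt{\mu^0(s)/\mu^0(t)}$. The arcsine formula for Gaussian signs then gives
$$\mathbb E[\zeta_s\zeta_t\mid\mu^0]=\mu^0(s)\,\varphi(t-s).$$

Define
$$\mu^A=\mu^0-\epsilon\,\varphi*\mu^0,\qquad\mu^B=\mu^0+\sqrt\epsilon\,\zeta .$$
Given $\mu^0$, the process $\zeta$ is symmetric in sign. Its restrictions to $(-\infty,s-\sigma]$ and $[s,\infty)$ are conditionally independent, because the symmetry of the Brownian signs absorbs the factor $\varsigma_s$. The claims about dependence range and reversibility follow from this construction.

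In model $A$ the intensity is
$$\lambda^A_t=\mu^0(t)+\epsilon\int_{s<t}\varphi(t-s)\,\big(dN_s-\mu^0(s)\,ds\big).$$

In model $B$, let $\mathbb E_s$ denote expectation given $\mu^0$ and the events in $[0,s)$. The corresponding intensity is $\lambda^B_s=\mu^0(s)+\sqrt\epsilon\,\mathbb E_s\zeta_s$.

Let $U$ be a product of values of $\zeta$ at times at least $s$. The filtering equation for Cox processes (Brémaud, 1981) and the conditional independence above give
$$\mathbb E_sU=\mathbb E[U\mid\mu^0]+\sqrt\epsilon\int_{(s-\sigma)^+}^{s-}\frac{\operatorname{Cov}_r(U,\zeta_r)}{\lambda^B_r}\,\big(dN_r-\lambda^B_r\,dr\big). \tag{13}$$

The process $\zeta$ is bounded, and $\lambda^B$ is bounded above and away from zero. By Burkholder's inequality, the following estimates hold in every $L^q$, uniformly in time.

1. If $U$ has an odd number of factors, (13) gives $\mathbb E_sU=O(\epsilon^{1/2})$. In particular $\lambda^B=\mu^0+O(\epsilon)$.
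2. For $U=\zeta_s\zeta_t$ with $t>s$, the covariance in (13) is therefore $O(\epsilon^{1/2})$. It follows that $\operatorname{Cov}_s(\zeta_t,\zeta_s)=\mu^0(s)\varphi(t-s)+O(\epsilon)$.
3. Substituting both estimates into (13) with $U=\zeta_t$ gives $\lambda^B_t-\lambda^A_t=O(\epsilon^2)$ for $t\ge\sigma$. Here both intensities are evaluated on the same events.

Start model $A$ with no events before time zero. This changes its law on $[0,T]$ by $O(\epsilon)$ in total variation, since earlier events have $O(\epsilon)$ children after time zero in expectation. For $t<\sigma$ we have $\lambda^B_t-\lambda^A_t=O(\epsilon)$.

The relative entropy of model $B$ with respect to this version of model $A$ is therefore at most
$$\mathbb E\int_0^T\frac{(\lambda^B_t-\lambda^A_t)^2}{\lambda^A_t}\,dt\le C(\epsilon^2+T\epsilon^4),$$
even when $\mu^0$ is observed. Pinsker's inequality completes the proof. ∎
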